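# Rigidity and Depth Barriers for Parameterized Wasserstein Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameterized Wasserstein gradient flow (PWGF) computes an evolving density by evolving a push-forward map. Since many maps generate the same density, we ask whether PWGF can obtain the right densities from the wrong maps. It cannot. For every architecture, convergence of the densities forces the computed particles to follow the exact velocity field. For regular solutions, the squared particle error is bounded by the Wasserstein error, and this exponent is sharp. Universality for densities therefore does not make a model consistent. Our main result is that, for every depth $L$, there is a planar Fokker–Planck equation on which all normalizing flows with $L$ layers, of any width, have Wasserstein error at least an absolute constant. With the exact pullback Wasserstein metric, one layer solves the same equation exactly. The proof uses a braid invariant that is controlled by kinetic energy, uniformly in the number of particles. The barrier is special to the plane: in dimension three and higher, three layers suffice.

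## 1. Introduction

The Fokker–Planck equation, the porous medium equation and many aggregation models are Wasserstein gradient flows (WGFs) [1, 10]. Let $\mathcal P$ be the set of probability measures on $\mathbb R^d$ with finite second moment, equipped with the Wasserstein distance $W_2$. The WGF of an energy $\mathcal F$ is

$$\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad v=-\nabla\frac{\delta\mathcal F}{\delta\rho}.\tag{1.1}$$

One way to solve (1.1) without a grid is to write $\rho_\theta=T_{\theta\sharp}\lambda$, where $\lambda$ is a reference measure and $T_\theta$ is a neural network. Liu, Li, Zha and Zhou [16] evolve $\theta$ by the gradient flow of $F(\theta)=\mathcal F(\rho_\theta)$ in the pullback Wasserstein metric $G$. Jin, Liu, Wu, Ye and Zhou [9] replace $G$ by the much cheaper metric $\widehat G$ of [23], and obtain the PWGF

$$\dot\theta=-\widehat G(\theta)^\dagger\nabla F(\theta),\qquad \widehat G(\theta)=\int\partial_\theta T_\theta^\top\partial_\theta T_\theta\,d\lambda.\tag{1.2}$$

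They bound its error in terms of how well the network reproduces particle velocities. This looks like more than one should need. The desired output is a density, and a velocity error that only rearranges particles leaves the density unchanged.

The goal of this work is to decide whether PWGF can exploit that freedom, and to find what the answer implies for the architecture. We prove four results.

(i) If the densities converge, the particle paths concentrate on integral curves of $v$ (Theorem 3.1).

(ii) For regular solutions, the Wasserstein error is at least a constant times the squared particle error (Theorem 3.2). In particular, autoregressive flows with a fixed ordering are inconsistent for every $d\ge2$.

(iii) For $d=2$, the worst-case Wasserstein error of normalizing flows is bounded below by a constant independent of both width and depth (Theorem 4.3). There is also a single initial density for the heat equation on which no finite depth converges (Proposition 5.2).

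(iv) For $d\ge3$, three layers suffice for convergence (Theorem 4.5).

## 2. Related work

The error estimates in [9, 16], and the recent estimate of Gonnella, Mula, Pichi and Rozza [8] for geodesically convex energies, are upper bounds in terms of a projection residual. It is known that $G\ne\widehat G$ in general [2]. Dumont, Lacombe and Vialard [3] study the flow constrained to gradients of convex functions, and point out that it is not a lift of the WGF. We are not aware of an earlier lower bound on the density error that holds for arbitrary architectures.

Section 3 combines two known ideas. Convergence of gradient flows tends to force convergence of their dissipation [19], and a path measure of minimal action follows the minimal velocity field [15]. The completion of the square in (3.3) also underlies action matching [17].

Koehler, Mehta and Risteski [12] show that three coupling layers are universal in $W_2$. Our construction for $d\ge3$ borrows their idea of encoding cells in a subset of the coordinates. The depth lower bounds for approximating a distribution in [12, 13] restrict the size or form of each layer. Some restriction is unavoidable there, because one triangular or monotone map already represents a regular density. Our bound concerns the dynamics and needs no size restriction. Probability flow maps are known to be non-optimal [14], and even non-monotone [18], in some examples.

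Winding has long been used to obstruct factorizations of planar maps [5] and to bound the length of area-preserving motions [7]. The contrast between dimensions two and three is familiar for incompressible fluids [4, 20]. Those length bounds rely on incompressibility, whereas PWGF may compress particles and then spin them at almost no cost. To handle this we use the Hermitian form of the Burau representation [21], in the hyperbolic range studied by Thurston [22]. Our rotation number is a version of the signature invariants of Gambaudo and Ghys [6]. The new ingredients are the estimates (b) and (c) of Lemma 4.2, which are uniform in the number of particles and require no density bound.

## 3. Rigidity of parameterized Wasserstein gradient flow

In this section we fix the setting, and then show that the computed densities control the computed particles.

### 3.1. Background on PWGF

A *model* consists of a probability measure $\lambda$ and maps $T_\theta:\mathbb R^d\to\mathbb R^d$. The parameter ranges over an open subset of a Euclidean space or over a compact interval. We assume that $T_\theta(z)$ is jointly continuous, and that $\theta\mapsto T_\theta\in L^2(\lambda)$ and $F$ are $C^1$.

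A *PWGF solution* is an absolutely continuous solution of (1.2) on $[0,\tau]$. Write $Y_t=T_{\theta(t)}$ and $\mu_t=Y_{t\sharp}\lambda$, and let $\|\cdot\|$ be the norm of $L^2(\lambda)$. Since $\widehat G^\dagger\widehat G\widehat G^\dagger=\widehat G^\dagger$, we have $\|\dot Y\|^2=-\frac{d}{dt}F$, and hence

$$\mathcal F(\mu_t)+\int_0^t\|\dot Y_s\|^2ds=\mathcal F(\mu_0).\tag{3.1}$$

A sequence of PWGF solutions, possibly from unrelated models, *converges* to $\rho$ if $\mathcal F(\mu_0^k)\to\mathcal F(\rho_0)$ and $\sup_tW_2(\mu^k_t,\rho_t)\to0$.

**Assumption 1.** The energy $\mathcal F$ is lower semicontinuous on $\mathcal P$. The curve $\rho\in C([0,\tau];\mathcal P)$ solves $\partial_t\rho+\nabla\cdot(\rho v)=0$, where $v$ lies in the $L^2(\rho_t\,dt)$ closure of $\{\nabla\psi:\psi\in C_c^\infty((0,\tau)\times\mathbb R^d)\}$. For every $t$,
$$\mathcal F(\rho_t)+\int_0^t\!\!\int|v|^2d\rho_s\,ds=\mathcal F(\rho_0)<\infty .$$

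By [1, Theorems 8.3.1 and 11.2.1], this holds for finite-energy solutions of the porous medium equation. It also holds for the Fokker–Planck equation, whose energy is

$$\mathcal F(\rho)=\int V\rho+D\int\rho\log\rho,\qquad D>0,\tag{3.2}$$

when $\nabla^2V$ is bounded. The same reference shows that these solutions depend continuously in $W_2$ on their initial data, uniformly on bounded time intervals.

For any $C^1$ function $\psi(t,x)$ such that $|\psi|+|\partial_t\psi|+|\nabla\psi|^2\le C(1+|x|^2)$, the chain rule gives

$$\int_0^t\|\dot Y-\nabla\psi(Y)\|^2=\int_0^t\|\dot Y\|^2-2\Big[\int\psi\,d\mu_s\Big]_{s=0}^{t}+\int_0^t\!\!\int\big(|\nabla\psi|^2+2\partial_s\psi\big)d\mu_s\,ds.\tag{3.3}$$

By (3.1), the right-hand side depends only on the densities.

### 3.2. Convergence of particle paths

**Theorem 3.1.** *Suppose that Assumption 1 holds and that a sequence of PWGF solutions converges to $\rho$. Then the laws of the paths $t\mapsto Y^k_t(z)$ are tight in $C([0,\tau];\mathbb R^d)$. Every limit point has marginals $\rho_t$ and is concentrated on solutions of $\dot\gamma=v(t,\gamma)$.*

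*Proof.* Let $\|\cdot\|_\rho$ be the norm of $L^2(\rho_t\,dt)$. By (3.1) and lower semicontinuity,
$$\limsup_k\int_0^\tau\|\dot Y^k\|^2\le\mathcal F(\rho_0)-\mathcal F(\rho_\tau)=\|v\|_\rho^2 .$$
This gives tightness, because $|\gamma(0)|^2+\int|\dot\gamma|^2$ has compact sublevel sets. Any limit point $P$ has marginals $\rho_t$.

For $\psi\in C_c^\infty((0,\tau)\times\mathbb R^d)$, the continuity equation gives $\iint\partial_t\psi\,d\rho=-\iint\nabla\psi\cdot v\,d\rho$. Passing to the limit in (3.3), with lower semicontinuity of the action on the left, we obtain
$$\mathbb E_P\int_0^\tau|\dot\gamma-\nabla\psi(t,\gamma)|^2dt\le\|v-\nabla\psi\|_\rho^2 .$$
Therefore $\mathbb E_P\int|\dot\gamma-v(t,\gamma)|^2\le4\|v-\nabla\psi\|_\rho^2$, and the right-hand side can be made arbitrarily small. ∎

### 3.3. Converse error bounds in Wasserstein metric

The next assumption concerns only the exact solution.

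**Assumption 2.** We have $v=-\nabla\phi$ with $\phi\in C^2([0,\tau]\times\mathbb R^d)$, $\|\nabla^2\phi\|_\infty\le\Lambda$ and $|\nabla\partial_t\phi|\le\Lambda(1+|x|)$. For all $\mu\in\mathcal P$,
$$\mathcal B_t(\mu):=\mathcal F(\mu)-\mathcal F(\rho_t)-\int\phi_t\,d(\mu-\rho_t)\ge-\Lambda W_2^2(\mu,\rho_t).$$

For the energy (3.2) and $\phi=V+D\log\rho$, we have $\mathcal B_t(\mu)=D\,\mathrm{KL}(\mu\|\rho_t)\ge0$.

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold, and let $X_t$ be the flow of $v$. Every PWGF solution with $\mu_0=\rho_0$ satisfies*

$$\int_0^t\|\dot Y-v(Y)\|^2+\mathcal B_t(\mu_t)=\int\phi_t\,d(\mu_t-\rho_t)+\int_0^t\!\!\int\big(|\nabla\phi|^2-2\partial_s\phi\big)d(\mu_s-\rho_s)\,ds.\tag{3.4}$$

*If $\varepsilon=\sup_tW_2(\mu_t,\rho_t)\le1$, then*

$$\varepsilon^2\le\sup_t\|Y_t-X_t\circ Y_0\|^2\le C\varepsilon,\tag{3.5}$$

*where $C$ does not depend on the model.*

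*Proof.* Since $v$ is Lipschitz, $\rho_t=X_{t\sharp}\rho_0$. Apply (3.3) with $\psi=-\phi$, first to $Y$ and then to $X\circ Y_0$, for which the left-hand side vanishes. Subtracting, and using the two energy identities, gives (3.4).

Both integrands on the right of (3.4) have gradients bounded by $C(1+|x|)$. Integrating along optimal couplings bounds that side by $C\varepsilon$. Thus $\int_0^\tau\|\dot Y-v(Y)\|^2\le C\varepsilon$. Grönwall's inequality gives
$$\|Y_t-X_t\circ Y_0\|\le e^{\Lambda t}\int_0^t\|\dot Y-v(Y)\|,$$
which proves the upper bound in (3.5). The lower bound holds because $(Y_t,X_t\circ Y_0)$ is a coupling of $\mu_t$ and $\rho_t$. ∎

## 4. Depth of push-forward maps

In this section we ask how many layers a normalizing flow needs for PWGF to be accurate.

### 4.1. Layers

**Definition 4.1.** A *layer* is a homeomorphism $f$ of $\mathbb R^d$ of one of three types.

- *Monotone:* $(f(x)-f(y))\cdot(x-y)>0$ whenever $x\neq y$.
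- *Triangular:* in some orthonormal basis, $f_i$ depends only on $x_1,\dots,x_i$ and is strictly increasing in $x_i$.
- *Affine.*

A model has *depth $L$* if every $T_\theta$ is a composition of $L$ layers.

This covers coupling, autoregressive and convex potential layers, and contractive residual layers, all of arbitrary width. It also covers the layers $x+u\tanh(w\cdot x+b)$ used in [9], under the usual invertibility condition $u\cdot w>-1$.

For the exact metric, depth is no obstacle. Let $T_\theta$ be the triangular Knothe–Rosenblatt map onto the exact solution at time $\theta$. Then $G=\int|v|^2d\rho_\theta=-F'$, so $\dot\theta=1$ and the error is zero.

We will use the following observation.

**(O)** *If $d=2$ and the model has depth $L$, then $Y_t\circ Y_s^{-1}$ is a composition of at most $8L$ monotone or triangular layers.*

Indeed, each type of layer is preserved by inversion and by conjugation with a reflection. The map $Y_t\circ Y_s^{-1}$ preserves orientation, so the reflections in its affine factors can be collected and cancelled. An orientation-preserving affine map is a positive definite one followed by three rotations through at most $\pi/3$. All four of these maps are monotone.

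### 4.2. A rotation number for particle systems

Identify $\mathbb R^2$ with $\mathbb C$, and set
$$\nu_t=\tfrac13\big(\delta_0+\delta_{e^{2\pi it}}+\delta_4\big).$$
Let $n$ be a multiple of $3$, and write $\|w\|^2=\frac1n\sum|w_j|^2$ on $\mathbb C^n$. A *motion* is an absolutely continuous path $\gamma$ of $n$ distinct points in the plane.

The configurations with a given lexicographic order form a convex set. We can therefore join each configuration by a segment to the points $1,\dots,n$, taken in that order. In this way a motion defines an element $[\gamma]$ of the braid group $B_n$. This element is invariant under homotopies with fixed endpoints, and is multiplicative under concatenation. For a generic motion, it is the word that records a letter $\sigma_j^{\pm1}$ whenever the $j$th and $(j+1)$st real parts cross. We let words act in this chronological order.

Let $\Delta_k$ be the full twist of the first $k$ strands. We use two classical facts [11, Chapters 1 and 3].

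- The center of $B_n$ is generated by $\Delta_n$.
- For $q\ne0$, the rule
$$\sigma_j:(w_j,w_{j+1})\mapsto\big((1-q)w_j+qw_{j+1},\,w_j\big)\tag{4.1}$$
defines the Burau representation on $\mathbb C^n$. The twist $\Delta_k$ multiplies by $q^k$ every vector that is supported on the first $k$ coordinates and satisfies $\sum q^jw_j=0$.

**Lemma 4.2.** *There are absolute constants $C,\eta>0$ such that, for all large $n$, there are two functions $\Phi_1,\Phi_2:B_n\to\mathbb R$ with the following properties, where $\Phi$ denotes either function.*

*(a) $\Phi(\beta^m)=m\Phi(\beta)$ for $m\in\mathbb Z$, and $|\Phi(\beta\beta')-\Phi(\beta)-\Phi(\beta')|\le3\pi$.*

*(b) $|\Phi([\gamma])|\le C$ if every point of $\gamma$ moves with constant velocity.*

*(c) $|\Phi([\gamma])|\le C+C\int\|\dot\gamma\|\,dt$ if the empirical measure of $\gamma$ stays within $W_2$ distance $\eta$ of $\nu_0$.*

*(d) $\Phi_1(\Delta_{2n/3})=0$, $\ |\Phi_1(\Delta_n)|\ge\pi/2$, $\ |\Phi_2(\Delta_{2n/3})|\ge\pi/3$, and $|\Phi_2(\Delta_n)|\le C$.*

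*Proof.* Take $q=e^{i\vartheta}$ and $\vartheta=2\pi\kappa/n$, with $\kappa=5/4$ for $\Phi_1$ and $\kappa=7/4$ for $\Phi_2$. All constants below are independent of $n$.

*Step 1: an invariant form.* Put $a_j=q^jw_j$. Then (4.1) reads $(a,b)\mapsto((1-q)a+b,\,qa)$. This preserves $a+b$. Direct expansion shows that the change in $|a|^2+|b|^2$ is $2\tan(\vartheta/2)$ times the change in $\operatorname{Im}(\bar ab)$. Hence $B_n$ preserves the space $\mathcal W=\{\sum a_j=0\}$ and the Hermitian form on it given by

$$Q(w)=\frac{2\tan(\vartheta/2)}n\sum_{j<l}\operatorname{Im}(\bar a_ja_l)-\|w\|^2=\sum_{k=1}^{n-1}\Big(\tan\frac{\pi\kappa}n\cot\frac{\pi k}n-1\Big)|\hat a_k|^2 .$$

Here $\hat a_k=\frac1n\sum_ja_je^{-2\pi ijk/n}$, and the second equality follows by summing geometric series.

The first coefficient tends to $\kappa-1>0$. The others lie between $-\kappa-1+o(1)$ and $\kappa/2-1+o(1)<0$. Rescaling the Fourier coefficients, we can write
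$$Q(x)=|x^+|^2-|x^-|^2,\qquad x^+\in\mathbb C,\quad x^-\in\mathbb C^{n-2},$$
with $|x^+|^2+|x^-|^2$ comparable to $\|x\|^2$. The cone $\mathcal N=\{x\in\mathcal W:Q(x)>0\}$ is invariant. For $x,s\in\mathcal N$ we have $\|x\|\le C|x^+|$ and

$$Q(x,s)=x^+\,\overline{s^+}\,(1-\zeta),\qquad|\zeta|\le|s^-|/|s^+|<1.\tag{4.2}$$

*Step 2: definition of $\Phi$ and proof of (a).* A letter changes only two coordinates, so it changes $x^+$ by at most $Cn^{-1/2}\|x\|$. For $x\in\mathcal N$ and large $n$, the principal increment of $\arg x^+$ therefore has modulus less than $1/2$.

Let $r(\beta,x)$ be the sum of these increments along a word $\beta$. Along a defining relator of $B_n$, which has at most six letters, the sum is a multiple of $2\pi$ of modulus less than $3$. It thus vanishes, and $r$ depends only on the braid. Moreover,
$$r(\beta\beta',x)=r(\beta,x)+r(\beta',x'),$$
where $x'$ is the image of $x$ under $\beta$.

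Now transport two vectors $x,s\in\mathcal N$ along the same word. Since $Q(x,s)$ is constant, the increments of $\arg x^+$, of $-\arg s^+$, and of $\operatorname{Arg}(1-\zeta)\in(-\pi/2,\pi/2)$ sum to a multiple of $2\pi$ at each letter. This sum has modulus less than $1+\pi$, so it is zero. It follows that $|r(\beta,x)-r(\beta,s)|\le\pi$.

Consequently $\Phi(\beta)=\lim_m r(\beta^m,x)/m$ exists, is independent of $x$, and lies within $\pi$ of $r(\beta,x)$ for every $x\in\mathcal N$. This proves (a).

*Step 3: proof of (b).* After a generic perturbation, each pair of points crosses at most once. Fix a small $\delta>0$, and cut the word into at most $1/\delta$ pieces with at most $\delta n^2$ letters each.

Consider an initial segment of one piece. Let $A$ be the adjacency matrix of the pairs that cross in it, and let $d_j$ be the row sums of $A$. Then
$$\|A\|_{\rm op}\le\sqrt{2\delta}\,n,\qquad \frac1n\sum_j(d_j/n)^2\le2\delta .$$

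Index the coordinates by the points rather than by their positions. At a crossing, one point keeps its coordinate $w$. The coordinate $w'$ of the other becomes $q^{\pm1}w'+(1-q^{\pm1})w$. Expanding the product of these matrices gives $E+R$, where $E$ is diagonal with $|E_{jj}-1|\le\vartheta d_j$. Since each pair crosses at most once, we have the entrywise bound $|R|\le\sum_{k\ge1}(\vartheta A)^k$. Thus $\|R\|_{\rm op}\le C\sqrt\delta$.

Take $x_j=e^{2\pi ij/n}q^{-j}$. This vector has $x^-=0$, has entries of modulus one, and is $C/n$-Lipschitz in $j$. The position of point $j$ changes by at most $d_j$. Hence every initial segment moves $x$ by at most $C\sqrt\delta$. For a small absolute $\delta$, the coordinate $x^+$ stays in a half-plane throughout the piece, so $|r|\le\pi$ on each piece. Now (a) gives (b).

*Step 4: proof of (d).* Set $(l_1,l_2)=(\frac23,\frac13)$ if $\kappa=\frac54$, and $(l_1,l_2)=(\frac13,\frac13)$ if $\kappa=\frac74$. Let $s^*$ be constant on the first $l_1n$ coordinates, constant on the next $l_2n$, and zero on the rest. Choose the two constants so that $\frac1n\sum a_j$ equals $1$ on the first block and $-1$ on the second. Then $s^*\in\mathcal W$, and the cross terms in $Q(s^*)$ vanish.

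On a block of proportion $l$, the value $w$ satisfies $|w|\to\pi\kappa/|\sin\pi\kappa l|$. The limiting contribution of this block to $Q$ is
$$|w|^2\Big(2\pi\kappa\int_0^l(l-u)\sin(2\pi\kappa u)\,du-l\Big)=-\pi\kappa\cot(\pi\kappa l).$$
Since $\cot\frac{5\pi}6+\cot\frac{5\pi}{12}<0$ and $\cot\frac{7\pi}{12}<0$, in both cases $\|s^*\|\le C$ and $Q(s^*)\ge1/C$.

If $\beta$ multiplies a vector of $\mathcal N$ by $e^{i\omega}$, then $\Phi(\beta)\equiv\omega$ modulo $2\pi$. For $\kappa=5/4$, every letter of $\Delta_{2n/3}$ fixes $s^*$, while $\Delta_n$ multiplies it by $e^{i\pi/2}$. For $\kappa=7/4$, the twist $\Delta_{2n/3}$ multiplies $s^*$ by $e^{i\pi/3}$. This proves the first three claims. The last follows from (a) and (b), because a full rotation is homotopic to six motions with constant velocities.

*Step 5: proof of (c).* Choose $g:\mathbb R\to\mathbb C$, bounded and Lipschitz uniformly in $n$, whose values at $0,1,4$ are the values of $s^*$ on the three thirds of the coordinates. Let $\Pi$ be the projection onto $\mathcal W$ along constant vectors. It is uniformly bounded, since $|\frac1n\sum q^j|\to|\sin\pi\kappa|/(\pi\kappa)>0$.

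For a configuration with real parts $\xi_1\le\dots\le\xi_n$, put $s=\Pi\big(g(\xi_j)\big)_j$. Monotone couplings are optimal on the line, so $\|s-s^*\|\le C\eta$. For small $\eta$, it follows that $Q(s)\ge1/C$ and that $s^+$ stays in a half-plane. Then (4.2) gives $\|x\|\le C|Q(x,s)|$ for every $x\in\mathcal N$.

By approximation we may assume that $\gamma$ is generic and piecewise linear. Transport a vector $x\in\mathcal N$ along its word. At a crossing, the two relevant coordinates of $s$ are equal, so the letter fixes $s$. Thus $Q(x,s)$ is continuous in time. Between crossings,
$$\Big|\frac d{dt}\arg Q(x,s)\Big|\le\frac{|Q(x,\dot s)|}{|Q(x,s)|}\le C\|\dot\gamma\| .$$
By (4.2), as in Step 2, the total change of $\arg Q(x,s)$ differs from $r([\gamma],x)$ by at most $2\pi$. This proves (c). ∎

### 4.3. Error bounds in the plane

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. For every $L\ge1$ there exist $\tau,D>0$, a smooth potential $V\ge0$ on $\mathbb R^2$ equal to $|x|^2$ outside a ball, and a mixture $\rho_0$ of three Gaussians, such that:*

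- *the WGF of (3.2) starting from $\rho_0$ has second moment at most $6$ on $[0,\tau]$;*
- *every PWGF solution of depth $L$ with $\mathcal F(\mu_0)\le\mathcal F(\rho_0)+1$ satisfies*
$$\sup_{0\le t\le\tau}W_2(\mu_t,\rho_t)\ge c .$$

*Proof.* We will choose a small $\delta>0$, then an integer $K$, and then a small $\varepsilon>0$, all independent of $L$. Let $\tau=N$ be a multiple of $K$ with $N\ge3/\varepsilon$.

*Step 1: the equation.* For small $h>0$, the spiral $y(t)=(1+ht)e^{2\pi it}$, $0\le t\le N$, is an embedded arc. In a thin tubular neighborhood, let $V=1+\int_t^N|\dot y|^2$ on the normal segment through $y(t)$. Then $\dot y=-\nabla V(y)$. Extend $V$ to a smooth nonnegative function that vanishes at $0$ and $4$ and equals $|x|^2$ outside a ball. Let $\rho_0$ be the convolution of $\nu_0$ with the centered Gaussian of covariance $DI$.

As $D\to0$, Grönwall's inequality for the Langevin equation shows that $\rho_t\to\frac13(\delta_0+\delta_{y(t)}+\delta_4)$ in $W_2$, uniformly on $[0,N]$. Also,
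$$\mathcal F(\rho_0)\to\frac13\Big(1+\int_0^N|\dot y|^2\Big),\qquad\inf\mathcal F=-D\log\int e^{-V/D}\to0 .$$
Choosing $h$ and then $D$ small, we obtain the moment bound, together with
$$\sup_tW_2(\rho_t,\nu_t)<\frac\varepsilon2,\qquad\mathcal F(\rho_0)-\inf\mathcal F\le\frac{4\pi^2}3N+1 .$$

Suppose that a PWGF solution as in the statement has error less than $\varepsilon/2$. We show that $N\le CL$. Taking $N$ larger than this then proves the theorem with $c=\varepsilon/2$.

The measure $\lambda$ has no atoms, because $\mathcal F(\mu_0)<\infty$. Sample $n$ independent points from $\lambda$ and follow their images under $Y_t$. By (3.1) and the law of large numbers on path space, for large $n$ we obtain a motion $\gamma$ whose empirical measures $\mu^n_t$ satisfy

$$\sup_tW_2(\mu_t^n,\nu_t)<\varepsilon,\qquad\int_0^N\|\dot\gamma\|^2\le\frac{4\pi^2}3N+3.\tag{4.3}$$

*Step 2: the velocities.* Let $\chi$ be a smooth cutoff, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Let $H_t$ be the flow of the field $u(x)=2\pi i\,\chi(|x|)\,x$, so that $H_{t\sharp}\nu_0=\nu_t$. Choose a smooth function $\psi_0$, supported in $|x-1|<1/2$, with gradient $2\pi i$ at $1$. Put $\psi(t,x)=\psi_0(e^{-2\pi it}x)$. Then $\nabla\psi=u$ on the support of $\nu_t$, so $\|\nabla\psi(\gamma)-u(\gamma)\|\le C\varepsilon$.

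Apply (3.3) to $\gamma$ and to the three atoms of $\nu_t$. For the latter, the left-hand side vanishes and the action is $4\pi^2N/3$. Subtracting and using (4.3), we find

$$\int_0^N\|\dot\gamma-u(\gamma)\|^2\le C\varepsilon N.\tag{4.4}$$

*Step 3: the rotation numbers of $\gamma$.* Consider an interval $[a,a+K]$, where $a$ is a multiple of $K$, and put $Z_t=H_{a-t}(\gamma_t)$. The empirical measure of $Z_t$ stays within $C_K\varepsilon$ of $\nu_0$, and $\|\dot Z\|\le C_K\|\dot\gamma-u(\gamma)\|$.

Join $Z_{a+K}$ by a straight motion $\zeta$, of length at most $C_K\varepsilon$, to a configuration $P$ that has $n/3$ points within $\varepsilon$ of each of $0$, $1$ and $4$. A generic choice of $P$ avoids collisions. Applying the maps $H_s$, $0\le s\le K$, to $Z$ and $\zeta$ shows that $\gamma|_{[a,a+K]}$ is homotopic to the concatenation of
$$Z,\qquad\zeta,\qquad(H_sP)_{0\le s\le K},\qquad\text{the reverse of }H_K\zeta .$$

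The third motion has braid $\Delta_{2n/3}^K$. Lemma 4.2(c) applies to the other three once $\varepsilon$ is small in terms of $K$. Sum over the $N/K$ intervals, and use Lemma 4.2(a) and (4.4). For $k=1,2$ this gives

$$\big|\Phi_k([\gamma])-N\Phi_k(\Delta_{2n/3})\big|\le\frac{CN}K+C_K\sqrt\varepsilon\,N\le\delta N,\tag{4.5}$$

where the last inequality holds for $K$ large and then $\varepsilon$ small.

*Step 4: the constraint imposed by depth.* Factor $Y_N\circ Y_0^{-1}$ as in (O). For each factor $f$, the maps $(1-s)\mathrm{Id}+sf$ form an isotopy in which every point has constant velocity. Concatenating these isotopies moves $\gamma_0$ to $\gamma_N$. By Lemma 4.2(a) and (b), the resulting braid $\beta$ satisfies $|\Phi_k(\beta)|\le CL$.

This isotopy and $Y_t\circ Y_0^{-1}$ have the same endpoints, so they differ by a loop of homeomorphisms. Such a loop traces a central braid, because applying it to any loop of configurations produces a torus. Hence $[\gamma]=\beta\Delta_n^p$ for some integer $p$, and
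$$\big|\Phi_k([\gamma])-p\,\Phi_k(\Delta_n)\big|\le CL .$$

We compare this with (4.5), using Lemma 4.2(d). The case $k=1$ gives $|p|\le C(L+\delta N)$. The case $k=2$ then gives
$$\frac\pi3N\le\delta N+CL+C|p|\le C'(L+\delta N).$$
The constant $C'$ is absolute, and the choice $\delta=1/(2C')$ yields $N\le CL$. ∎

Theorems 3.1 and 4.3 use only the inequality "$\le$" in (3.1). They therefore also hold when $\widehat G^\dagger$ is replaced by $(\widehat G+\alpha I)^{-1}$ with $\alpha>0$.

### 4.4. Three layers in higher dimensions

When $d\ge3$, generic moving points stay distinct after one coordinate is discarded. We use this to move small cells independently. The cells must nearly fill space, so that the entropy is correct. Let $U=[-\frac12,\frac12]^d$.

**Lemma 4.4.** *Let $\mathcal A$ be a compact set of matrices with positive determinant, and let $0<\delta<1$. There are lower triangular layers $S_A(u)$, smooth in $(A,u)$ for $A$ near $\mathcal A$, such that for all $u\in U$,*
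$$\det\nabla S_A(u)=(1-\delta)\det A,\qquad2S_A(u)\cdot Ak<|Ak|^2\quad\text{for all }k\in\mathbb Z^d\setminus\{0\}.$$

*Proof.* The inequalities describe the open Voronoi cell of the lattice $A\mathbb Z^d$, which has volume $\det A$. This cell contains the convex set
$$P_A=\Big\{x:\sum_{k\ne0}e^{m(2x\cdot Ak-|Ak|^2)}<1\Big\}.$$
For any $\sigma<1$, the set $P_A$ contains $\sigma$ times the cell once $m$ is large, uniformly in $A$. Fix $m$ so that $|P_A|>(1-\delta)\det A$. Then $P_A$ has smooth boundary.

Let $R_A$ be the Knothe–Rosenblatt map from the uniform measure on the open cube to the uniform measure on $P_A$. The conditional distribution functions are ratios of volumes of half-sections and sections through an interior point. In polar coordinates around that point, these volumes are smooth in the point and in $A$. Thus $R_A$ is jointly smooth, with Jacobian $|P_A|$.

Near $U$, set $S_A(u)=R_A(c_Au)$, where $c_A^d=(1-\delta)\det A/|P_A|<1$. To extend $S_A$ globally, take a smooth function $\pi$ from $\mathbb R$ into a small neighborhood of $[-\frac12,\frac12]$ that is the identity on this interval. Define the $i$th component to be
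$$S^i_A(\pi u_1,\dots,\pi u_{i-1},0)+\int_0^{u_i}\partial_iS_A^i(\pi u_1,\dots,\pi u_{i-1},\pi s)\,ds .\qquad∎$$

**Theorem 4.5.** *Let $d\ge3$, and let $\mathcal F$ be given by (3.2). Suppose that either $V=0$, or $V$ is smooth with bounded derivatives of each order at least two and $(1+|x|^2)e^{-V/D}$ is integrable. Then every finite-energy WGF on $[0,\tau]$ is the limit of PWGF solutions of depth three, with standard Gaussian reference measure.*

*Proof.* *Step 1: reduction to regular data.* By continuous dependence and a diagonal argument, it suffices to treat a set of initial data that is dense in $W_2$ and in energy.

If $V=0$, we use Gaussian convolutions of compactly supported measures. Otherwise we use $\rho_0=fe^{-V/D}$, where $f$ is smooth, positive, nonconstant, and constant outside a compact set. In that case $\rho_t=f_te^{-V/D}$, where $f_t$ is the image of $f$ under the Langevin semigroup. The function $f_t$ is bounded below, and differentiating the stochastic flow bounds its derivatives.

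In both cases $v$ is smooth, and $\nabla v$ is bounded on $[0,\tau+1]\times\mathbb R^d$. The function $I(t)=\int|v|^2d\rho_t$ is continuous and positive; in the second case positivity follows from injectivity of the self-adjoint semigroup. Let $X_t$ be the flow of $v$.

*Step 2: moving cells.* Fix $R$ and $\delta$, and let $z_1,\dots,z_J$ be the points of $h\mathbb Z^d$ in the ball of radius $R$. For $\theta\in[0,\tau+1]$, set
$$y_j=X_\theta(z_j)+b_j,\qquad A_j=\nabla X_\theta(z_j),\qquad\Psi_j(u)=y_j+hS_{A_j}(u).$$
Write $x'=(x_2,\dots,x_d)$. Choose the constant vectors $b_j$, with $|b_j|\le h^2$, so that the points $y_j'$ are distinct for every $\theta$. This is possible because a smooth curve has measure zero in $\mathbb R^{d-1}$. It is the only use of $d\ge3$.

For small $h$, every point of $\Psi_j(U)$ is strictly closer to $y_j$ than to any other $y_i$. To see this, put $w=(y_i-y_j)/h$; we need $2S_{A_j}(u)\cdot w<|w|^2$. This is automatic when $|w|$ is large. Otherwise, since $X_\theta$ is bi-Lipschitz, $w=A_jk+O(h)$ for a bounded $k\ne0$. The claim then follows from Lemma 4.4 and compactness.

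*Step 3: the layers.* Put $\ell_j(x)=x\cdot y_j-|y_j|^2/2$. Convolve the maximum function on $\mathbb R^J$ with a narrow even mollifier, and evaluate the result at $(\ell_1(x),\dots,\ell_J(x))$. This gives a function $\varphi$ that is convex in $x$, smooth in $(\theta,x)$, and equal to $\ell_j$ near $\Psi_j(U)$. For $M>0$, the monotone diffeomorphism $E=\mathrm{Id}+M\nabla\varphi$ satisfies
$$E(\Psi_j(u))=\Xi_j(u):=(1+M)y_j+hS_{A_j}(u),\qquad u\in U .$$

Take $M$ so large that the balls of radius $2$ around the points $(1+M)y_j'$ are disjoint for every $\theta$. Define two triangular layers as follows.

- The layer $f_1$ keeps $x_1$. It replaces $x'$ by $\Xi_j'(x-2je_1)$ when $|x_1-2j|\le\frac12$.
- The layer $f_2$ keeps $x'$. It replaces $x_1$ by $\Xi_j^1(x_1-2j)$ when $|x'-(1+M)y_j'|\le1$.

Elsewhere we interpolate with the identity, using disjointly supported cutoffs in the variables that are kept. This preserves monotonicity in the remaining variables. For small $h$, the map $T_\theta=E^{-1}\circ f_2\circ f_1$ then satisfies
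$$T_\theta(2je_1+u)=\Psi_j(u),\qquad u\in U .$$

*Step 4: the parameter flow.* Let $\lambda$ be uniform on each cube $2je_1+U$, with mass $p_j$ proportional to $\rho_0(z_j)$. Then
$$F(\theta)=\sum_jp_j\Big(\int_UV(\Psi_j(u))\,du+D\log\frac{p_j}{(1-\delta)h^d\det A_j}\Big).$$
Therefore, uniformly in $\theta$,
$$\widehat G=\sum_jp_j|v|^2(\theta,X_\theta(z_j))+O(h),\qquad-F'=\sum_jp_j\,(D\nabla\cdot v-\nabla V\cdot v)(\theta,X_\theta(z_j))+O(h).$$

Let $h\to0$, and then let $R\to\infty$ and $\delta\to0$. Both expressions converge uniformly to $I(\theta)$, the second after an integration by parts. Likewise $F(0)\to\mathcal F(\rho_0)$, and $T_{\theta\sharp}\lambda$ converges in $W_2$ to the exact solution at time $\theta$, uniformly in $\theta$. The PWGF with $\theta(0)=0$ has $\dot\theta=-F'/\widehat G\to1$ uniformly, so it converges.

Finally, mollify $\lambda$ and mix it with a small multiple of a positive product density that decays sufficiently fast. This changes $F$, $F'$, $\widehat G$ and $T_{\theta\sharp}\lambda$ arbitrarily little. The new measure is the image of the standard Gaussian under a lower triangular layer, which we absorb into $f_1$. ∎

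## 5. Examples

In this section we apply the results of Section 3 to the heat and porous medium equations.

### 5.1. Heat equation with regular data

*The exponent in (3.5) is sharp.* Let $\lambda=\rho_0$ be the standard Gaussian on $\mathbb C$. For a fixed $a$, let $T_\theta(z)=\theta^{1+ia}z$ with $\theta>0$ and $\theta(0)=1$. Then $\widehat G=2(1+a^2)$ and $F'=-2/\theta$, so $\theta^2=1+2t/(1+a^2)$. The exact flow is $X_t(z)=\sqrt{1+2t}\,z$. As $a\to0$, the density error has order $a^2$ and the particle error has order $|a|$.

The next result shows that a common architecture, although universal for densities, is inconsistent for every $d\ge2$.

**Corollary 5.1.** *Let $\rho_0$ be the convolution of a compactly supported probability measure with a nondegenerate Gaussian, and suppose that $\rho_0$ is not a product measure. Consider the heat equation with $\lambda=\rho_0$ and $Y_0=\mathrm{Id}$. Every PWGF solution whose maps are lower triangular in the standard basis satisfies*
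$$\sup_{t\le\tau}W_2(\mu_t,\rho_t)\ge c(\rho_0,\tau)>0 .$$

*Proof.* Assumption 2 holds with $\phi=\log\rho$. The maps whose $i$th component depends only on $z_1,\dots,z_i$ form a closed subspace of $L^2(\rho_0)$. If this subspace contained every $X_t$, it would contain $\dot X_0=-\nabla\log\rho_0$. The Hessian of $\log\rho_0$ would then be triangular, hence diagonal, and $\rho_0$ would be a product. So some $X_t$ has positive distance from the subspace, and (3.5) applies. ∎

### 5.2. Heat equation with a spiral initial density

The equation in Theorem 4.3 depends on $L$. If we ask only for failure of convergence, a single bounded perturbation of a Gaussian works for all depths.

**Proposition 5.2.** *Let $\rho$ solve the planar heat equation on $[0,1]$ with*
$$\rho_0(re^{i\varphi})=\frac1\pi e^{-r^2}\Big(1+\frac12\cos(2\varphi-2\log r)\Big).$$
*No sequence of PWGF solutions of bounded depth converges to $\rho$.*

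*Proof.* Fix $s\in(0,1)$. The *winding* of two paths is the total change of the argument of their difference over $[s,1]$.

For a monotone or triangular layer $f$, the quotient $(f(x)-f(y))/(x-y)$ avoids $(-\infty,0]$. By (O), the corresponding quotient for $Y_1\circ Y_s^{-1}$ has a continuous argument bounded by $8\pi L$. The winding is another continuous argument on the connected set $\{x\neq y\}$. Hence the windings of any two computed pairs differ by at most $16\pi L$.

Now let $\mathbb E$ denote expectation in $y$ for the probability density proportional to $e^{-|x-y|^2/4t}\rho_0(y)$. Then
$$v=\frac{x-\mathbb Ey}{2t},\qquad\nabla v=\frac I{2t}-\frac{\operatorname{Cov}(y)}{4t^2}.$$
This density is within a factor $3$ of the Gaussian with mean $x/(1+4t)$ and covariance $I/(2p)$, where $p=1+1/(4t)$. So both $\nabla v$ and $v-2x/(1+4t)$ are bounded on $[s,1]\times\mathbb R^2$.

Suppose that PWGF solutions of depth $L$ converge. By Theorem 3.1, their path laws on $[s,1]$ converge to the law of the exact flow. Since $\rho_s$ has full support, every exact trajectory is a uniform limit of computed ones. The bound $16\pi L$ thus holds for exact pairs too.

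The origin is fixed, because $\rho_0$ is even. The winding of the pair starting from $(0,x)$ tends to zero as $|x|\to\infty$, since $v$ differs from a radial field by a bounded one. As $x\to0$ along a ray, the winding tends to the change of the angle $\omega$ of a tangent vector at the origin.

At the origin $\mathbb Ey=0$, and integration in polar coordinates gives the complex moment $\mathbb Ey^2=\frac14\Gamma(2+i)\,p^{-1-i}$. The linearized flow gives
$$\dot\omega=-\frac1{8t^2}\operatorname{Im}\big(e^{-2i\omega}\,\mathbb Ey^2\big).$$
With $\ell=-\log p$ and $u=\ell+\arg\Gamma(2+i)-2\omega$, this becomes
$$\frac{du}{d\ell}=1+a\sin u,\qquad a=\tfrac14|\Gamma(2+i)|\in(0,1).$$
The variable $u$ gains $2\pi$ over each $\ell$-interval of length $2\pi/\sqrt{1-a^2}$. Therefore
$$\omega(1)-\omega(s)=\tfrac12\big(1-\sqrt{1-a^2}\big)\log(1/s)+O(1).$$
For small $s$ this exceeds $16\pi L$, a contradiction. ∎

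### 5.3. Porous medium equation

Consider the Barenblatt solution of $\partial_t\rho=\Delta\rho^m$, started at a time $t_0>0$, which is the test case in [9]. Assumption 2 holds with
$$\phi=c(t)-\frac{b|x|^2}{2t},\qquad b=\frac1{d(m-1)+2},$$
where $c(t)$ is chosen so that $\phi$ equals the pressure $\frac m{m-1}\rho^{m-1}$ on the support. Outside the support $\phi\le0$, so convexity gives $\mathcal B_t\ge0$.

Let $\mu_{t_0}=\rho_{t_0}$ and $M(t)=\int|x|^2d(\rho_t-\mu_t)$. Then (3.4) becomes
$$\int_{t_0}^t\|\dot Y-v(Y)\|^2+\mathcal B_t(\mu_t)=\frac{b}{2t}M(t)+b(1-b)\int_{t_0}^t\frac{M(s)}{s^2}\,ds .$$
Thus, in any dimension and for any network, the second moment alone controls the full particle error. If the computed second moment never falls below the exact one on $[t_0,t]$, then the computed flow is exact on that interval.

## 6. Discussion

The exact metric $G$ depends only on the densities of a model. With $\widehat G$, motion that merely rearranges particles also consumes energy, so an accurate solution must reproduce the particle flow. In the plane, this requirement leaves a worst-case error that no fixed depth removes. This is consistent with the upper bounds of [9], which assume a small projection error.

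The results have several limits. They concern the continuous-time flow, and we have not estimated the constant in Theorem 4.3. That theorem does not cover unconstrained residual networks or neural ODEs, although Section 3 does. The models in Theorem 4.5 are built from the exact solution and are badly conditioned, so they show the absence of a depth barrier but do not give an algorithm. We do not know whether two layers suffice when $d\ge3$, or how depth and conditioning trade off in that case.
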